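\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\hfill $\Box$}
\newcommand{\EXP}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\hor}{\mathrm{hor}}
\DeclareMathOperator{\supp}{supp}

\title{Exploration in Structured Reinforcement Learning\\ with Irreversible Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal coefficient of $\log T$ in the regret of structured reinforcement learning, with no ergodicity or communication assumption. The structure is an arbitrary set of MDPs with finitely many states, actions and reward values, so actions may be irreversible. We prove a problem-specific lower bound, given by an optimal stopping problem whose terminal costs are Graves--Lai programs, and we show that it is tight at every instance of every structure. The bound reduces to that of Ok, Proutiere and Tranos for ergodic MDPs, and to that of Boone and Maillard for communicating MDPs. In general, the optimal coefficient can be approached but not attained, and no algorithm approaches it at all instances at once. We identify the exact trade-off between any finitely many instances. Finally, knowing the horizon changes the coefficient to the value of a multistage exploration problem, which we show to be tight for every countable structure.
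\end{abstract}

\section{Introduction}

A learner who knows that a Markov decision process (MDP) belongs to a set $\Phi$ can use this structure to explore less. \citet{ok} quantified the gain for ergodic MDPs. They showed that every uniformly good algorithm has regret at least $(K_\Phi(\phi)-o(1))\log T$ at $\phi\in\Phi$, where $K_\Phi(\phi)$ is the least cost of ruling out the MDPs that can be confused with $\phi$. Their algorithm DEL comes within a factor $1+\gamma$ of this bound when rewards are Bernoulli, $\phi$ is interior to $\Phi$, and the optimal exploration rates are unique and continuous. \citet{bm} and \citet{boone} have since carried the theory to communicating MDPs.

In both settings every action can be undone. This fails as soon as the learner can commit to a design, use up a resource, or fall into a trap. Such problems are modeled by multichain MDPs. Without structure they force linear regret. With structure they often allow logarithmic regret, but the known formulas no longer give its coefficient. An informative action may be unusable because it is a trap in some other member of $\Phi$. Two regions of the state space may offer the same gain at different exploration costs, and the learner must choose between them after finitely many observations.

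This paper finds the optimal coefficient for all finite MDPs. We prove the following.

1. For every structure $\Phi$ and every $\phi\in\Phi$, the regret of a uniformly good algorithm is at least $(K_\Phi(\phi)-o(1))\log T$ (Theorem~\ref{thm:lower}). The constant is now the value of an optimal stopping problem, in which the learner chooses where to settle and then pays the exploration cost of that place.

2. The bound is tight, with no regularity assumption. For every $\gamma>0$, an algorithm called SETTLE can be tuned to have coefficient at most $K_\Phi(\phi)+\gamma$ at $\phi$, while keeping polylogarithmic regret on all of $\Phi$ (Theorem~\ref{thm:settle}).

3. Neither the slack $\gamma$ nor the tuning can be avoided (Section~\ref{sec:examples}). For any finite set of instances, our two bounds determine the closure of the set of coefficients that can be achieved simultaneously.

4. On communicating structures, SETTLE needs no tuning and attains $K_\Phi(\phi)$ exactly at all regular instances. These include the instances covered by the optimality theorem for DEL (Proposition~\ref{prop:comm}).

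5. A learner who knows $T$ may take irreversible risks on statistical evidence. We derive the lower bound for such learners under any structure (Theorem~\ref{thm:hlower}), and attain it under any countable structure (Theorem~\ref{thm:hupper}).

\section{Related Work}

Problem-specific regret bounds originate with \citet{lr}. They were extended to controlled Markov chains under recurrence assumptions by \citet{gl} and \citet{bk}, and to ergodic MDPs with arbitrary structure by \citet{ok}. \citet{tp} treated deterministic transitions, and \citet{dm} treated general decision problems that restart in every round. For a single trajectory, the closest results are the lower bound of \citet{bm} for communicating MDPs and the algorithm of \citet{boone}, which matches it under conditions on the ambient class. We take three ideas from these two papers: exploration rates are invariant measures, optimal recurrent classes should be contracted, and all of these classes should be oversampled (co-exploration). Our algorithm also uses the pattern of a test followed by a recovery phase, from \citet{ls} and \citet{dm}.

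Beyond communicating MDPs, \citet{fruit} exhibited obstacles to logarithmic regret caused by states that may be unreachable. Exact constants with irreversible decisions were obtained by \citet{hw} and \citet{cfh}, for bandits with a known horizon whose groups of arms must be used in a fixed order. The latter assume that the first group identifies the model. Our known-horizon results allow branching and random transitions, and assume no identifiability.

The qualitative side of our problem is close to the theory of multiple-environment MDPs \citep{rs,svj,cdrs}, which asks whether one policy can win almost surely, or limit-surely, in finitely many MDPs. Our definitions of safe play adapt its constructions, namely tracking the environments that remain possible and separating the end components that distinguish them. For us these are tools. The contribution is the exact regret coefficient, which to our knowledge was not known for general multichain MDPs.

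\section{Models and Objectives}

States, actions and rewards lie in finite sets $\set S$, $\set A$ and $\set R\subset[0,1]$. Let $\set Z=\set S\times\set A$. An MDP $\phi$ assigns to each pair $z=(x,a)$ a law $\phi(z)$ for the outcome $o=(r,y)$, made of the reward and the next state. We write $r_\phi(z)$ for the mean reward and $p_\phi u(z)$ for the mean of $u(y)$. A \emph{transition} is a couple $e=(z,o)$, and $\supp\phi$ is the set of transitions of positive probability. We put $\kl_{\phi|\psi}(z)=\kl(\phi(z)\|\psi(z))$ and $\|\phi-\psi\|_U=\max_{z\in U}\|\phi(z)-\psi(z)\|_1$.

{\bf Structured MDPs.} A structure is any nonempty set $\Phi$ of MDPs. The learner knows $\Phi$, and the true MDP belongs to it.

{\bf The learning problem.} The initial state $x_1$ is fixed. A policy, or algorithm, $\pi$ chooses the pair $Z_t=(X_t,A_t)$ from the history, possibly at random. Its regret $R_T^\pi(\phi)$ is the largest expected total reward achievable in $T$ steps under $\phi$, minus that of $\pi$. It is \emph{uniformly good} if $R^\pi_T(\psi)=o(T^\alpha)$ for all $\psi\in\Phi$ and $\alpha>0$. Unless we say otherwise, $\pi$ does not know $T$.

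{\bf Preliminaries and notations.} Let $g_\phi(x)$ be the optimal gain from $x$. The modified multichain optimality equations \citep[Section 9.1]{put} provide a function $h_\phi$ such that
\[
\beta_\phi(z):=g_\phi(x)-p_\phi g_\phi(z)\ge0,\qquad
\delta_\phi(z):=g_\phi(x)+h_\phi(x)-r_\phi(z)-p_\phi h_\phi(z)\ge0,
\]
and such that both vanish for some action in each state. By telescoping, $R_T^\pi(\phi)$ differs by at most twice the span of $h_\phi$ from
\begin{equation}\label{eq:pseudo}
\bar R_T^\pi(\phi):=\EXP^\pi_\phi\sum_{t=1}^T\big[(T-t)\beta_\phi(Z_t)+\delta_\phi(Z_t)\big].
\end{equation}

An \emph{end component} of $\phi$ is a nonempty set $M$ of pairs whose transitions stay among the states of $M$ and connect them strongly. It is \emph{terminal} in a set $B\supseteq M$ if it contains all pairs of $B$ at its states. Under any policy, the pairs played infinitely often almost surely form an end component \citep{da}. A \emph{class} $C$ is an end component with one action per state. It has a stationary law $\mu_C$ and a mean reward $\rho_\phi(C)=\mu_C\cdot r_\phi$.

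An \emph{invariant measure} is a vector $\eta\in\mathbb R_+^{\set Z}$ with $\sum_z\eta(z)(p_\phi u(z)-u(x))=0$ for all $u$. The invariant measures are the nonnegative combinations of the $\mu_C$, and each end component is the support of one. The gain is constant on an end component, and $\eta\cdot\delta_\phi=\sum_z\eta(z)(g_\phi(x)-r_\phi(z))$ for invariant $\eta$. For any $\psi$, let $g_\psi(C)$ be the maximum of $g_\psi$ over the states of $C$. A class of $\phi$ is \emph{optimal} if $\rho_\phi(C)=g_\phi(C)$, that is, if $\delta_\phi=0$ on $C$. We denote by $O(M)$ the union of the optimal classes of $\phi$ contained in $M$.

{\bf Observed transitions.} A \emph{node} $v=(x,E)$ consists of the current state and the set $E$ of transitions seen so far. The first node is $v_1=(x_1,\emptyset)$, and a \emph{move} is a couple $(v,a)$. The MDPs still possible at $v$ form the set
\[
\Phi(E):=\{\psi\in\Phi:E\subseteq\supp\psi\}.
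\]
Each $\psi$ induces a finite MDP on the nodes at which it is possible, and the notions above apply to this MDP. All nodes of one of its end components $M$ share the same set $E_M$, so we view $M$ as a set of pairs labeled by $E_M$. We write $M_\infty$ for the set of moves played infinitely often.

Proofs are deferred to the appendices.

\section{Regret Lower Bounds}

We first describe where a learner can afford to go. An \emph{arena} is a set $\set G$ of moves such that:
\begin{itemize}
\item[(A1)] $v_1$ is a node of $\set G$, meaning that $\set G$ has a move at $v_1$.
\item[(A2)] If $((x,E),a)\in\set G$ and $\psi\in\Phi(E)$, then $\beta_\psi(x,a)=0$, and under $\psi$ the move leads only to nodes of $\set G$.
\item[(A3)] For all $\psi\in\Phi$, each terminal component of $\psi$ in $\set G$ contains an optimal class of $\psi$.
\end{itemize}
Next we price the places where the learner may settle. Let $M$ be an end component of $\phi$ on the nodes, and let $C\subseteq M$ be an optimal class. Define
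\begin{align}
\Delta(\phi;M,C)&:=\{\psi\in\Phi(E_M):\ \psi=\phi\text{ on }O(M),\ g_\psi(C)>g_\phi(C)\},\nonumber\\
\kappa(\phi;M,C)&:=\inf\{\eta\cdot\delta_\phi:\ \eta\text{ invariant on }M,\ \eta\cdot\kl_{\phi|\psi}\ge1\ \ \forall\psi\in\Delta(\phi;M,C)\}.\label{eq:local}
\end{align}
Let $\kappa(\phi;M)$ be the minimum of \eqref{eq:local} over the optimal classes $C\subseteq M$. An infimum over the empty set is $\infty$. Enlarging $M$ or $E_M$ adds measures and classes and removes constraints, so it can only decrease $\kappa(\phi;M)$.

An arena is \emph{admissible for $\phi$} if $\kappa(\phi;M)<\infty$ for every terminal component $M$ of $\phi$ in it. Our constant is
\begin{equation}\label{eq:K}
K_\Phi(\phi):=\min_{\set G\text{ admissible for }\phi}\ \ \inf_{\sigma\text{ in }\set G}\ \EXP_\phi^\sigma\big[\kappa(\phi;M_\infty)\big],
\end{equation}
where $\sigma$ ranges over the policies that use only moves of $\set G$.

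\begin{theorem}\label{thm:lower}
Let $\Phi$ be any structure, and let $\pi$ be uniformly good. The moves that $\pi$ plays with positive probability under some member of $\Phi$ form an arena $\set G_\pi$. For every $\phi\in\Phi$,
\[
\liminf_{T\to\infty}\frac{R_T^\pi(\phi)}{\log T}\ \ge\ \EXP^\pi_\phi\big[\kappa(\phi;M_\infty)\big]\ \ge\ K_\Phi(\phi),
\]
and $\set G_\pi$ is admissible for $\phi$ whenever the expectation is finite.
\end{theorem}

There are finitely many arenas, and the inner infimum in \eqref{eq:K} is a finite optimal stopping problem. The learner travels for free, stops in an end component $M$, and pays $\kappa(\phi;M)$. Its value is the largest $u(v_1)$ subject to the linear constraints $u(v)\le p_\phi u(v,a)$ for all moves of $\set G$ at which $\phi$ is possible, and $u(v)\le\kappa(\phi;M)$ for all end components $M\subseteq\set G$ through $v$. Indeed, the value function is feasible, and any feasible $u$ is a bounded submartingale along the trajectory.

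The proof of Theorem~\ref{thm:lower} conditions on the component in which the algorithm settles, and on a class that it plays a linear number of times. A change of measure gives the information constraints on this event. A rounding lemma then turns the visit counts into an invariant measure at an extra cost of $O(\sqrt{\log T})$.

\subsection{Ergodic and communicating MDPs}

Suppose that each member of $\Phi$ has a gain independent of the state, as ergodic, communicating and weakly communicating MDPs do. Then the set of all moves is an arena. Let $\phi$ be communicating. Its only terminal component is $\set Z$, labeled by $\supp\phi$, and \eqref{eq:local} does not depend on $C$. Put $O=O(\set Z)$. For $\theta>0$, let $\kappa^\theta$ be the value of \eqref{eq:local} on $\set Z$ when the confusing set is enlarged to
\[
\Delta^\theta:=\{\psi\in\Phi(\supp\phi):\ \|\psi-\phi\|_O<\theta\,(g_\psi-g_\phi)\}.
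\]
We call $\phi$ \emph{regular} if $\kappa^\theta\to\kappa(\phi;\set Z)$ as $\theta\to0$.

\begin{proposition}\label{prop:comm}
In this setting, $K_\Phi(\phi)=\kappa(\phi;\set Z)$. This is the constant of \citet{bm}, and that of \citet{ok} when $\phi$ is ergodic. Moreover, $\phi$ is regular in each of these cases:
\begin{itemize}
\item[(i)] $\Phi$ is finite.
\item[(ii)] $\Phi(\supp\phi)$ is stable under replacing the laws on $O$ by those of $\phi$, as in the unstructured case.
\item[(iii)] $\phi$ satisfies the assumptions of Theorem 4 of \citet{ok}.
\end{itemize}
\end{proposition}

\citet{ok} require small regret only on the ergodic members of a structure. Their setting is obtained by taking $\Phi$ to be the set of these members.

\subsection{Irreversible choices}\label{sec:examples}

Two examples show what a matching upper bound can claim. A \emph{bandit state} is an absorbing state with two actions. The first pays Bernoulli$(1/2)$ rewards. The second pays Bernoulli$(1/4)$ rewards, except under one MDP $\psi$, where it pays Bernoulli$(3/4)$ rewards. Ruling out $\psi$ in such a state costs $\kappa_0:=1/(2\log3)$.

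{\bf The coefficient need not be attained.} Let $\Phi=\{\phi,\psi\}$. In $x_1$, one action leads to a bandit state. The other stays in $x_1$, with Bernoulli rewards of mean $1/2$ under $\phi$ and $1/4$ under $\psi$. Staying is optimal for $\phi$ and separates it from $\psi$, so $K_\Phi(\phi)=0$. However, a uniformly good algorithm must leave $x_1$ with some probability $q>0$ under $\phi$, because it leaves under $\psi$ and the two supports agree. By Theorem~\ref{thm:lower}, its coefficient at $\phi$ is at least $q\kappa_0>0$.

Now add MDPs $\psi_j$, $j\ge2$. They equal $\psi$ in $x_1$ and $\phi$ in the bandit state, except that the second bandit action leads with probability $1/j$ to an absorbing state of reward 1. Staying in $x_1$ still has $\kappa=0$, but the bandit state has $\kappa=\infty$. Every uniformly good algorithm therefore has $R_T^\pi(\phi)/\log T\to\infty$. This is why \eqref{eq:K} is restricted to admissible arenas.

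{\bf Instances can compete.} Let $\Phi=\{\phi_1,\phi_2,\psi\}$, and let the two actions in $x_1$ lead to bandit states $y_1$ and $y_2$. Under $\phi_i$, change the first action of $y_i$ so that it pays exactly $1/2$. This reward reveals $\phi_i$, so $K_\Phi(\phi_1)=K_\Phi(\phi_2)=0$. Yet a uniformly good algorithm that enters $y_1$ with probability $q$ has coefficients at least $(1-q)\kappa_0$ at $\phi_1$ and $q\kappa_0$ at $\phi_2$.

\subsection{Known horizon}\label{sec:horizon}

A \emph{horizon-aware} algorithm is a sequence $\pi=(\pi_T)$ of policies, and $R_T^\pi$ is then the regret of $\pi_T$. It can afford an irreversible mistake of probability $1/T$. Evidence can thus unlock actions, which in turn supply further evidence.

Let $\Phi$ be finite. For nonempty $W\subseteq\Phi$ and a transition $e$, put $W_e=\{\psi\in W:e\in\supp\psi\}$. By induction on $|W|$, call a state \emph{$W$-viable} if it has a $W$-safe pair, and call a pair \emph{$W$-safe} if it lies in a set $B\subseteq\set Z$ such that:
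\begin{itemize}
\item[(H1)] The states of $B$ are $W'$-viable for all nonempty $W'\subsetneq W$.
\item[(H2)] $\beta_\psi=0$ on $B$ for all $\psi\in W$. A transition $e$ from a pair of $B$ leads to a state of $B$ if $W_e=W$, and to a $W_e$-viable state if $\emptyset\ne W_e\ne W$.
\item[(H3)] If all members of $W$ coincide on $M$, and $M$ is a terminal component of theirs in $B$, then $M$ contains a class that is optimal for all of them.
\end{itemize}
Fix $\phi\in W$. Consider the $W$-safe pairs whose $\phi$-transitions are all possible under every member of $W$. The maximal end components of $\phi$ made of such pairs are the \emph{$W$-components}. We say that $(x,W)$ is \emph{resolved} if $x$ lies on a class on which all members of $W$ coincide, and which is optimal for all of them.

A \emph{plan} controls a triple $(x,W,I)$, with $I\in\mathbb R_+^\Phi$, starting from $(x_1,\Phi,0)$. It chooses among three operations, adaptively and possibly at random.
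\begin{itemize}
\item \emph{Step.} Play a $W$-safe pair at $x$, for free. Draw the transition $e$ from $\phi$, update $x$, and replace $W$ by $W_e$.
\item \emph{Explore.} Choose an invariant measure $\eta$ on a $W$-component through $x$, and pay $\eta\cdot\delta_\phi$. Add $\eta\cdot\kl_{\phi|\psi}$ to $I(\psi)$ for each $\psi\in W$. Remove from $W$ any chosen members with $I(\psi)\ge1$.
\item \emph{Stop.} This is allowed when $(x,W)$ is resolved.
\end{itemize}
Let $K^{\hor}_\Phi(\phi)$ be the infimum of the expected total payment over the plans that stop almost surely, and set it to $\infty$ if $x_1$ is not $\Phi$-viable. For infinite $\Phi$, take the supremum over its finite subsets containing $\phi$.

\begin{theorem}\label{thm:hlower}
For any structure $\Phi$, any $\phi\in\Phi$ and any uniformly good horizon-aware algorithm $\pi$,
\[
\liminf_{T\to\infty}\frac{R_T^\pi(\phi)}{\log T}\ge K_\Phi^{\hor}(\phi).
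\]
\end{theorem}

For example, let $\Phi=\{\phi,\psi\}$. Suppose that staying in $x_1$ pays Bernoulli rewards of mean $1/4$ under $\phi$ and $3/4$ under $\psi$. Two exits lead to absorbing states, with rewards $(1,0)$ under $\phi$ and $(0,1)$ under $\psi$. There is no arena, so no algorithm that ignores $T$ is uniformly good. On the other hand, $K^{\hor}_\Phi(\phi)=3\kappa_0$.

\section{Algorithms}

SETTLE (Algorithm~\ref{alg}) takes an arena $\set G$, a policy $\sigma$ in $\set G$, and a finite, possibly empty, set $\Phi_0\subseteq\Phi$ of \emph{targets}. It follows $\sigma$ until that policy appears to have settled. It then learns within the region $\set U$ so reached, and leaves it only if the data contradict the targets.

Let $\varepsilon_k=1/\log k$. Let $\Phi^k$ be the set of $\psi\in\Phi$ such that $\|\psi(z)-\phi(z)\|_1\notin(0,\varepsilon_k)$ for all pairs $z$ and all targets $\phi$. These sets increase to $\Phi$.

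At any time, $E$ is the set of observed transitions, and $M$ is the set of moves of $\set U$ reachable from the current node using moves of $\set U$ and transitions in $E$. To \emph{visit} a class for $n$ steps is to approach it by uniform play in $M$, and then follow it for $n$ steps. The samples of lines 1--5 are \emph{recorded}, except during approaches. They define counts $N(z)$, an empirical MDP $\hat\phi$, and the statistic
\[
D(\psi):=\sum_zN(z)\,\kl_{\hat\phi|\psi}(z).
\]
The data are \emph{complete} if every pair of $M$ has been recorded, $\supp\hat\phi$ agrees with $E$ on $M$, and $M$ is an end component of $\hat\phi$.

With complete data, let $\hat\rho$ be the largest value of $\rho_{\hat\phi}$ over the classes in $M$. A class is \emph{leading} if its value is at least $\hat\rho-\varepsilon_k$, and $\hat O$ is the union of the leading classes. The \emph{anchor} $C$ is chosen as follows, with ties broken in a fixed order. If some target $\phi$ has $M$ as an end component, with $\kappa(\phi;M)<\infty$ and $\|\phi-\hat\phi\|_M\le\varepsilon_k$, then $C$ minimizes $\kappa(\phi;M,\cdot)$. Otherwise $C$ is the first leading class. Put
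\[
\Delta_k:=\{\psi\in\Phi^{k^2}\cap\Phi(E):\ \|\psi-\hat\phi\|_{\hat O}\le\varepsilon_k^2,\ g_\psi(C)\ge\hat\rho+\varepsilon_k/4\}.
\]
The exploration rates $\eta_k$ solve the following program over the invariant measures of $\hat\phi$ on $M$:
\begin{equation}\label{eq:prog}
\min\ \eta\cdot(\hat\rho-r_{\hat\phi})\quad\text{s.t.}\quad
\varepsilon_k\le\eta\le1/\varepsilon_k\text{ on }M,\qquad\eta\cdot\kl_{\hat\phi|\psi}\ge1\ \ \forall\psi\in\Delta_k.
\end{equation}

\begin{algorithm}[t]
\caption{SETTLE$(\set G,\sigma,\Phi_0,n_1,n_2,k_0)$, with $n_1\le n_2$ and $k_0\ge3$}\label{alg}
{\bf Initial phase.} Follow $\sigma$ for $n_2$ steps, and let $M_0$ be the set of moves played after step $n_1$. Let $\Phi_1$ be the set of targets $\phi$ for which $M_0$ is an end component through the current node, with $\kappa(\phi;M_0)<\infty$. Set $\set U=M_0$ if $\Phi_1\neq\emptyset$, and $\set U=\set G$ otherwise.

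\smallskip
{\bf Releases.} A release sets $\set U=\set G$ and $\Phi_1=\emptyset$, and ends the current epoch. It occurs at each \emph{surprise}, that is, at each transition not seen before. It also occurs at a \emph{check}, if $\Phi_1\ne\emptyset$ and $D(\phi)>k^{1/4}$ for all $\phi\in\Phi_1$.

\smallskip
{\bf For} epochs $k=k_0,k_0+1,\dots$
\begin{enumerate}
\item {\bf Estimate.} Play uniformly in $\set U$ for $\lceil k^{3/4}\rceil$ steps, then check. If the data are not complete, go to 5.
\item {\bf Explore.} Compute the leading classes and $C$. If \eqref{eq:prog} is feasible, play for $\lceil2k(1+\varepsilon_k)\|\eta_k\|_1\rceil$ steps with action probabilities proportional to $\eta_k(x,\cdot)$.
\item {\bf Co-explore.} Visit $C$ and each leading class for $k^4$ steps.
\item {\bf Test.} Go to 6 if $D(\psi)>k^2+k$ for all $\psi\in\Phi^k\cap\Phi(E)$ with $g_\psi(C)>\rho_{\hat\phi}(C)+\varepsilon_k$.
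\item {\bf Recover.} Play uniformly in $\set U$ for $k^4$ steps, then check. If the data are complete, let $C$ maximize $\rho_{\hat\phi}$ in $M$. Otherwise leave $C$ undefined.
\item {\bf Exploit.} Visit $C$ for $\lceil e^{k^2}\rceil$ steps. If $C$ is undefined, play uniformly in $\set U$ for that many steps.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:settle}
Let $\Phi$ be any structure. For all inputs, $\pi=$ SETTLE has regret $O(\log^{5/2}T)$ at every member of $\Phi$, and so is uniformly good.
\begin{itemize}
\item[(a)] Suppose that $\set G$ is admissible for all targets. For every $\gamma>0$, there are $n_1,n_2,k_0$ such that
\[
\limsup_{T\to\infty}\frac{R^\pi_T(\phi)}{\log T}\le\EXP_\phi^\sigma[\kappa(\phi;M_\infty)]+\gamma\qquad\text{for all }\phi\in\Phi_0.
\]
\item[(b)] Suppose that all members of $\Phi$ have constant gain. Take for $\set G$ the set of all moves, and $n_2=0$. Then $R_T^\pi(\phi)/\log T\to K_\Phi(\phi)$ for every communicating $\phi\in\Phi$ that is regular or is a target.
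\end{itemize}
\end{theorem}

Theorems~\ref{thm:lower} and \ref{thm:settle}(a) give, for every structure and every $\phi\in\Phi$,
\[
\inf_{\pi\text{ uniformly good}}\ \limsup_{T\to\infty}\frac{R_T^\pi(\phi)}{\log T}=K_\Phi(\phi).
\]
They also describe how instances compete. Up to closure, a finite vector of coefficients on $\Phi_0$ can be guaranteed if and only if it dominates $(\EXP^\sigma_\phi[\kappa(\phi;M_\infty)])_{\phi\in\Phi_0}$, for some $\sigma$ in an arena admissible for all of $\Phi_0$.

With a known horizon, no slack is needed.

\begin{theorem}\label{thm:hupper}
Let $\Phi$ be countable, and let $\phi\in\Phi$ satisfy $K^{\hor}_\Phi(\phi)<\infty$. Some uniformly good horizon-aware algorithm $\pi$ has $R_T^\pi(\phi)/\log T\to K_\Phi^{\hor}(\phi)$.
\end{theorem}

\section{Extensions and Future Work}

We assumed finitely many reward values. This covers the Bernoulli rewards for which DEL is analyzed, but not the general densities allowed in the lower bound of \citet{ok}. With densities, observations can exclude models in infinitely many ways, and arenas need not be finite. We also do not know the exact known-horizon coefficient for uncountable structures, where only the lower bound is proved. Finally, our guarantees are asymptotic and SETTLE is not computationally efficient. It would be useful to find structures for which \eqref{eq:K} is tractable.

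\appendix

\section{Proof of Theorem~\ref{thm:lower}}

{\bf Notations and preliminaries.} Throughout the appendices, $c$ denotes positive constants that may change from line to line. They may depend on the fixed MDPs and inputs under discussion, but not on $T$ or on the epoch. For a stopping time $\tau$, the event $\{t<\tau\}$ may depend on $Z_t$ but not on its outcome. We use two lemmas, whose proofs close this appendix.

\begin{lemma}\label{lem:farkas}
In a finite MDP, let $U$ be a set of pairs and $f,w:U\to\mathbb R_+$. Suppose that $f$ vanishes on every class in $U$ on which $w$ vanishes. There is $c$ such that, for every initial state, policy and bounded stopping time $\tau$ before which only pairs of $U$ are played,
\[
\EXP\sum_{t<\tau}f(Z_t)\le c\Big(1+\EXP\sum_{t<\tau}w(Z_t)\Big).
\]
Also, $\eta\cdot f\le c\,\eta\cdot w$ for all invariant measures $\eta$ on $U$.
\end{lemma}

\begin{lemma}\label{lem:round}
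Let $M$ be an end component of $\phi$. The restrictions to $M\setminus O(M)$ of the invariant measures on $M$ form a closed cone $\set Q$. Let $N$ count the pairs played before a bounded stopping time, and suppose that they all lie in $M$. Then there is an invariant measure $\eta(N)\ge N$ on $M$ such that
\[
\EXP_\phi[(\eta(N)-N)\cdot\delta_\phi]\le c\sqrt{1+\EXP_\phi[N\cdot\delta_\phi]},
\]
where $c$ depends only on $\phi$.
\end{lemma}

{\bf The arena of $\pi$.} Property (A1) is clear. Let $((x,E),a)\in\set G_\pi$. A history leading to this move uses only transitions of $E$, so it has positive probability under every $\psi\in\Phi(E)$. By \eqref{eq:pseudo}, $\beta_\psi(x,a)>0$ would cause linear regret. The successors of the move are reached with positive probability, so they are nodes of $\set G_\pi$. This proves (A2).

Likewise, a terminal component $M$ of $\psi$ in $\set G_\pi$ is reached with positive probability under $\psi$, and is then never left. If it had no optimal class, Lemma~\ref{lem:farkas} with $f=1$ and $w=\delta_\psi$ would give linear regret. This proves (A3).

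Take $\psi=\phi$. Once $M$ is reached, $M_\infty\subseteq M$, so $\kappa(\phi;M)\le\kappa(\phi;M_\infty)$. Hence $\set G_\pi$ is admissible for $\phi$ if $\EXP_\phi^\pi[\kappa(\phi;M_\infty)]<\infty$. The second inequality of the theorem follows.

{\bf Conditioning.} Let $L$ be the lower limit in the theorem. We may assume $L<\infty$, and we let $T$ run along a subsequence on which $\bar R^\pi_T(\phi)/\log T\to L$. Fix $n$. For an end component $M$ of $\phi$ on the nodes, let $N$ count the plays from step $n$ to step $T$, stopped before the first move outside $M$. Then $\EXP_\phi[N\cdot\delta_\phi]=O(\log T)$. By Lemma~\ref{lem:farkas}, the mass of $N$ outside $O(M)$ has expectation $O(\log T)$.

Let $G(M)$ be the event that the set of moves played from step $n$ to step $T$ is exactly $M$. Its probability tends to $q_n(M)$, the probability that the set of moves played from step $n$ on is $M$. The vector $N/T$ satisfies the invariance equations up to martingale and boundary terms that vanish in probability. Its cost $N\cdot\delta_\phi/T$ also vanishes in probability. By compactness, on $G(M)$ its distance to the convex hull of $\{\mu_C:C\subseteq M\text{ optimal}\}$ tends to zero in probability. If this hull is empty, then $q_n(M)=0$.

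So, up to probability $o(1)$, we can split $G(M)$ into disjoint events $G(M,C)$, on which each pair of the optimal class $C$ is played at least $cT$ times. Along a further subsequence, their probabilities have limits $q(M,C)$, with $\sum_Cq(M,C)=q_n(M)$.

{\bf Change of measure.} Fix $G=G(M,C)$ with $q(M,C)>0$, and let $\psi\in\Delta(\phi;M,C)$. Then $C$ is a suboptimal class of $\psi$, so $\delta_\psi(z)>0$ for some $z\in C$. Markov's inequality and uniform goodness give $\Pr_\psi(G)\le T^{-1+o(1)}$. Let $\Lambda$ be the log-likelihood ratio of $\phi$ to $\psi$ after $T$ steps. Since $\EXP_\phi[e^{-\Lambda}\mathbf 1_G]\le\Pr_\psi(G)$, Jensen's inequality yields
\[
\EXP_\phi[\Lambda\mid G]\ge(1-o(1))\log T.
\]
On $G$, all transitions lie in $E_M\subseteq\supp\psi$, and those before step $n$ contribute $O(1)$ to $\Lambda$. The others contribute $N\cdot\kl_{\phi|\psi}$ plus a martingale. Its increments are bounded and vanish on $O(M)$, so its $L^2$ norm is $O(\sqrt{\log T})$. The invariant measures $\eta_T:=\EXP_\phi[\eta(N)\mid G]/\log T$ therefore satisfy $\liminf\eta_T\cdot\kl_{\phi|\psi}\ge1$.

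By Lemma~\ref{lem:round}, $\eta_T\cdot\delta_\phi$ is bounded. By Lemma~\ref{lem:farkas}, so is the restriction of $\eta_T$ to $M\setminus O(M)$. Any limit point of these restrictions lies in $\set Q$, and so extends to an invariant measure. Both $\delta_\phi$ and $\kl_{\phi|\psi}$ vanish on $O(M)$. The extension is thus feasible in \eqref{eq:local}, and $\liminf\eta_T\cdot\delta_\phi\ge\kappa(\phi;M,C)$.

The events $G(M,C)$ are disjoint, so Lemma~\ref{lem:round} gives
\[
\bar R^\pi_T(\phi)\ge\sum_{M,C}\EXP_\phi\big[\eta(N)\cdot\delta_\phi\,\mathbf 1_{G(M,C)}\big]-O(\sqrt{\log T}).
\]
Hence $L\ge\sum_Mq_n(M)\kappa(\phi;M)$, with $0\cdot\infty=0$. Finally, $q_n(M)\to\Pr_\phi(M_\infty=M)$ as $n\to\infty$. \ep

\medskip
{\bf Proof of Lemma~\ref{lem:farkas}.} For large $c$, we have $\mu_C\cdot(f-cw)\le0$ for each of the finitely many classes in $U$. The same then holds for every invariant measure on $U$. By Farkas' lemma, there is $u$ with $f(z)-cw(z)\le u(x)-pu(z)$ on $U$. Sum over $t<\tau$ and take expectations. The right side telescopes to at most the span of $u$. \ep

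\medskip
{\bf Proof of Lemma~\ref{lem:round}.} Write $O=O(M)$. Let $\set L$ be the space of functions on the states of $M$ that are constant on each optimal class in $M$. Let $b_z$ be the linear form $u\mapsto p_\phi u(z)-u(x)$. A harmonic function on a class is constant. So the forms $b_z$, $z\in O$, have common kernel $\set L$, and they span the forms that vanish on $\set L$. We claim that
\begin{equation}\label{eq:cone}
\set Q=\Big\{\nu\in\mathbb R_+^{M\setminus O}:\ \sum_z\nu(z)b_z=0\text{ on }\set L\Big\}.
\end{equation}
The inclusion $\subseteq$ is clear. Conversely, for $\nu$ in the right side, real weights on $O$ cancel $\sum_z\nu(z)b_z$. Adding multiples of the $\mu_C$, for optimal $C$, makes these weights as large as we wish at no cost.

Let $N'$ be the restriction of $N$ to $M\setminus O$. For $u\in\set L$,
\[
\sum_zN'(z)b_z(u)=\sum_{t<\tau}\big(p_\phi u(Z_t)-u(X_{t+1})\big)+u(X_\tau)-u(X_1).
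\]
The martingale increments vanish on $O$. By Lemma~\ref{lem:farkas}, the right side has $L^1$ norm at most $c\sqrt{1+\EXP[N\cdot\delta_\phi]}$.

The distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation \citep{hof}. Applying this to \eqref{eq:cone}, with a basis of $\set L$, we get $\nu\in\set Q$ with $\EXP\|\nu-N'\|_\infty\le c\sqrt{1+\EXP[N\cdot\delta_\phi]}$. Extend $\nu$ to an invariant measure that dominates $N$ on $O$. Then add $\|\nu-N'\|_\infty$ times a fixed invariant measure that is at least 1 on $M$. The result is $\eta(N)$. \ep

\section{Proof of Proposition~\ref{prop:comm}}

By monotonicity, $\kappa(\phi;M)\ge\kappa(\phi;\set Z)$ for every end component $M$. If $\kappa(\phi;\set Z)<\infty$, the arena of all moves is admissible, and uniform play has $M_\infty=\set Z$. So $K_\Phi(\phi)=\kappa(\phi;\set Z)$.

Both earlier papers call $\psi\in\Phi(\supp\phi)$ confusing when it equals $\phi$ on $O$ and shares no optimal policy with $\phi$. Suppose that $\psi=\phi$ on $O$, so that $g_\psi\ge g_\phi$. If $g_\psi>g_\phi$, every optimal policy of $\phi$ has a recurrent class that is suboptimal for $\psi$. If $g_\psi=g_\phi$, a policy that leads to an optimal class of $\phi$ and follows it is optimal for both. The confusing sets therefore agree, and \eqref{eq:local} is the program of \citet{bm}. For ergodic $\phi$, each class contains all states. Then $\set L$ consists of the constants, and \eqref{eq:cone} is the whole orthant. Invariance can be dropped, which gives the program of \citet{ok}.

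(i) For small $\theta$, the set $\Delta^\theta$ equals the confusing set.

(ii) We may assume $\kappa(\phi;\set Z)<\infty$. Take a nearly optimal feasible $\eta$ that is positive on $\set Z$. Suppose that $\psi\in\Delta^\theta$ has $\eta\cdot\kl_{\phi|\psi}<1$. Then the probabilities under $\psi$ of the transitions in $\supp\phi$ are bounded below in terms of $\eta$ and $\phi$. So the diameter of $\psi$, and hence its bias span, is at most some $H=H(\eta,\phi)$. Let $\psi'$ equal $\phi$ on $O$ and $\psi$ elsewhere. Running the optimal policy of $\psi$ in $\psi'$ shows that
\[
g_{\psi'}\ge g_\psi-(1+H)\|\psi-\phi\|_O.
\]
For $\theta<1/(1+H)$, this makes $\psi'$ confusing with $\eta\cdot\kl_{\phi|\psi'}<1$, a contradiction. So $\eta$ is feasible for $\Delta^\theta$.

(iii) These assumptions concern a relaxed program indexed by $(\phi',\zeta)$. They require its solution to converge, outside $O$, to the solution $\eta^*$ for $\phi$, as $\zeta\to0$ with $\phi'$ within distance $\zeta$ of $\phi$. The relaxed program imposes $\eta\cdot\kl_{\phi'|\psi}\ge1$ whenever $\psi\in\Phi(\supp\phi')$ equals $\phi'$ on the optimal pairs of $\phi'$ and has some other optimal pair.

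Given $\psi\in\Delta^\theta$, let $\phi'$ equal $\psi$ on $O$ and $\phi$ elsewhere. Then $\|\phi'-\phi\|_{\set Z}<\theta$. For small $\theta$, the optimal pairs of $\phi'$ lie in $O$, by continuity of the gaps at an ergodic MDP. A policy with pairs in $O$ has gain at most $g_\phi+c\|\psi-\phi\|_O<g_\psi$ under $\psi$. So $\psi$ has an optimal pair outside $O$, and the constraint for $\psi$ is imposed at $\phi'$. For any $\epsilon>0$ and small $\theta$, we obtain
\[
\sum_{z\notin O}(\eta^*(z)+\epsilon)\,\kl_{\phi|\psi}(z)\ge1\qquad\text{for all }\psi\in\Delta^\theta.
\]
Hence $\kappa^\theta\le\kappa(\phi;\set Z)+c\epsilon$. \ep

\section{Proof of Theorem~\ref{thm:hlower}}

We may assume that $\Phi$ is finite. Let $m_T(z,W)$ be the infimum of $\sum_{\psi\in W}\bar R_T^\pi(\psi)$ over the policies that start with the pair $z$. The next lemma is proved at the end of this appendix.

\begin{lemma}\label{lem:safe}
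If $z$ is $W$-safe, then $m_T(z,W)=O(\log T)$. Otherwise $m_T(z,W)\ge cT$ for large $T$. In particular, a $W$-safe pair is $W'$-safe for all nonempty $W'\subseteq W$.
\end{lemma}

As $\pi$ is uniformly good, $x_1$ is $\Phi$-viable. By (H2) and the lemma, the operations of a plan keep $x$ viable for $W$.

{\bf A default plan.} From any viable $(x,W)$ with $\phi\in W$, a plan can stop at bounded cost. Step uniformly in a set $B$ satisfying (H1)--(H3), until $W$ shrinks or the walk enters a terminal component of $\phi$ in $B$ that lies in a $W$-component. If all members of $W$ coincide there, walk to the class given by (H3) and stop. Otherwise, explore with a measure that is positive on this component and large enough to remove a member. Repeat, at most $|\Phi|$ times.

{\bf Tracking the evidence.} Fix $\epsilon\in(0,1/2)$ and $\ell=(1-2\epsilon)\log T$. Run $\pi_T$ under $\phi$, starting with $W_1=\Phi$ and $J=0$. When $Z_t$ lies in a $W_t$-component, add $\kl_{\phi|\psi}(Z_t)$ to $J(\psi)$ for each $\psi\in W_t$. Otherwise, call the play \emph{transient}. Let $W_{t+1}$ consist of the members of $W_t$ that allow the transition at step $t$ and still have $J(\psi)<\ell$.

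Let $\Lambda_t(\psi)$ be the log-likelihood ratio of $\phi$ to $\psi$ before step $t$. Let $\tau$ be the first $t$ at which one of the following holds, and take the first that holds as the reason for stopping:
\begin{itemize}
\item[(a)] $(X_t,W_t)$ is resolved;
\item[(b)] $\Lambda_t(\psi)>(1-\epsilon)\log T$ for some $\psi\in W_t$;
\item[(c)] $t>T/2$;
\item[(d)] $Z_t$ is not $W_t$-safe.
\end{itemize}
We show that the reason is (a) with probability $1-o(1)$. We apply Lemma~\ref{lem:farkas} to the MDP on the states $(x,W)$ in which $e$ is drawn from $\phi$ and $W$ becomes $W_e$. We do so separately between the at most $|\Phi|$ times at which some $J(\psi)$ reaches $\ell$. A class of safe pairs in this MDP has constant $W$, so it lies in a $W$-component. Taking $w=0$ shows that the expected number of transient plays before $\tau$ is $O(1)$.

While $\psi\in W_t$, the ratio $\Lambda_t(\psi)$ is at most $\ell$, plus a constant per transient play, plus a martingale. The conditional variance of each increment of this martingale is at most $c$ times the increment of $J(\psi)$. Its total variance is thus $O(\log T)$. By the inequalities of Doob and Markov, reason (b) has probability $o(1)$.

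A history at which (b) fails is at least $T^{\epsilon-1}$ times as likely under each $\psi\in W_t$ as under $\phi$. By Lemma~\ref{lem:safe},
\[
\Pr_\phi(\text{reason (d)})\;T^{\epsilon-1}\,cT\le\sum_{\psi\in\Phi}\bar R_T^\pi(\psi)\le T^{o(1)},
\]
so reason (d) has probability $o(1)$. The same comparison gives
\[
\EXP_\phi\sum_{t<\tau}\sum_{\psi\in W_t}\delta_\psi(Z_t)\le T^{1-\epsilon+o(1)}.
\]
Now let $U$ consist of the safe pairs at unresolved states, and let $f=1$. Let $w=\sum_{\psi\in W}(\delta_\psi+\kl_{\phi|\psi})$ on $W$-components, and $w=0$ elsewhere. The states of a class on which $w=0$ are resolved, so $U$ has no such class. Lemma~\ref{lem:farkas} gives $\EXP_\phi\tau\le c(T^{1-\epsilon+o(1)}+\log T)=o(T)$. Hence reason (c) has probability $o(1)$.

{\bf From the algorithm to a plan.} Before $\tau$, the run consists of transient plays and \emph{sojourns}, which are maximal stretches in one $W$-component with $W$ unchanged. Consecutive sojourns are separated by a transient play or a change of $W$, so their expected number is $O(1)$.

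A plan can simulate this run. It copies each transient play by a Step. It draws each sojourn privately, obtaining counts $N$ and a final state $y$. It then walks to $y$ by Steps within the component, explores with $\eta(N)/\ell$, and removes the MDPs that the run removed. This is allowed because $I\ge J/\ell$. At time $\tau$, it stops if the reason is (a), and otherwise uses the default plan.

Apply Lemma~\ref{lem:round} conditionally at the start of each sojourn, and bound $c\sqrt{1+s}$ by $\epsilon s+O(1)$. This gives
\[
K^{\hor}_\Phi(\phi)\le\frac{(1+\epsilon)\bar R_T^\pi(\phi)+O(1)}{(1-2\epsilon)\log T}+o(1).
\]
Let $T\to\infty$ and then $\epsilon\to0$. \ep

\medskip
{\bf Proof of Lemma~\ref{lem:safe}.} We use induction on $|W|$. First we show that
\[
B^*:=\{z:\liminf_Tm_T(z,W)/T=0\}
\]
satisfies (H1)--(H3). Property (H1) follows from $m_T(z,W')\le m_T(z,W)$ and the induction hypothesis. For (H2), note that $m_T(z,W)\ge(T-1)\beta_\psi(z)$. Also, $m_T(z,W)\ge c\min_am_{T-1}((y,a),W_e)$ if $e$ leads from $z$ to $y$ and $W_e\ne\emptyset$.

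For (H3), start in such a component $M$ with policies whose summed regret is $o(T)$ along a subsequence. Until a pair outside $M$ is chosen, the run has the same law under all members of $W$. That pair is outside $B^*$, so choosing it before $T/2$ adds $cT$ to the summed regret. This therefore has probability $o(1)$. By Lemma~\ref{lem:farkas}, $M$ contains an optimal class for each $\psi\in W$. The class means in $M$ are common to all members, so the best class is optimal for all. Thus every pair of $B^*$ is safe, which proves the linear lower bound.

Conversely, let $z\in B$, where $B$ satisfies (H1)--(H3). Play $z$, then play uniformly in $B$ until one of three events occurs.
\begin{itemize}
\item A transition $e$ has $W_e\neq W$. Replace $W$ by $W_e$.
\item The likelihood of one member falls below $1/T$ times that of another. Remove the former.
\item The walk enters a component as in (H3). Walk to the common optimal class and follow it.
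\end{itemize}
In the first two cases, the state is viable for the smaller set, and we continue by induction. By Ville's inequality, the true MDP $\psi$ is removed with probability at most $|W|/T$, which costs $O(1)$ in expectation.

Unless it has already ended, the walk enters in $O(1)$ expected time a terminal component of $\psi$ whose transitions are possible under all members. Either they all coincide there, or the log-likelihood ratio of $\psi$ to some member has positive stationary drift. So the walk lasts $O(\log T)$ steps in expectation, and $\beta_\psi=0$ during these steps. \ep

\section{Proof of Theorem~\ref{thm:settle}}

SETTLE plays only moves of $\set G$. By (A2) and \eqref{eq:pseudo}, we need only bound the sum of the gaps $\delta$, which we call the \emph{cost}. Let $d$ be the total number of transitions. At most $d+1$ epochs end in a release, and any other epoch $k$ lasts at least $e^{k^2}$ steps. So, for large $T$, only epochs with
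\begin{equation}\label{eq:epochs}
k\le\sqrt{\log T}+d+2
\end{equation}
start by time $T$. We use three facts, in which $\psi$ is the true MDP.

(F1) Suppose that the learner plays uniformly in $\set U$, or follows a class of $\hat\phi$, for $n$ steps. Except with probability $O(e^{-cn})$, either a surprise occurs, or the learner enters a terminal component of $\psi$ in that set and sees each of its transitions at least $cn$ times. This is the usual exponential bound for a finite Markov chain, here killed at the first surprise.

(F2) The probability that $D(\psi)>s$ at some time up to the end of epoch $k$ is at most $k^ce^{-s}$, where $c$ depends only on $\set S,\set A,\set R$. Indeed, $O(k^5)$ samples are recorded, so there are at most $k^c$ possible tables of transition counts. Fix one, with empirical MDP $\nu$. The likelihood ratio of $\nu$ to $\psi$ over the recorded samples is a nonnegative supermartingale, and it equals $e^{D(\psi)}$ when this table occurs. Ville's inequality and a union bound give the claim.

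(F3) Suppose that $\kappa(\phi';M)<\infty$, and that $\psi\in\Phi(E_M)$ equals $\phi'$ on $M$. Then $\psi$ and $\phi'$ have the same gain, optimal classes and programs \eqref{eq:local} on $M$. Indeed, if $\kappa(\phi';M,C)<\infty$, then $\psi\notin\Delta(\phi';M,C)$. Hence $g_\psi(C)\le g_{\phi'}(C)=\rho_\psi(C)\le g_\psi(C)$.

\subsection{Uniform goodness}\label{sec:good}

Fix $\psi\in\Phi$. Each approach takes $O(1)$ expected steps, because observed transitions connect $M$ strongly. We show that line 6 also has expected cost $O(1)$ per epoch. Following an optimal class of $\psi$ is free. Following a set that is not a class of $\psi$ ends in a surprise after $O(1)$ expected steps, by (F1). It remains to show that line 6 is reached with $C$ undefined, or with $C$ a suboptimal class of $\psi$, with probability $O(e^{-k^2})$.

Outside an event of that probability, $D(\psi)\le k^2+k$ throughout epoch $k$, and the conclusion of (F1) holds in lines 3 and 5. By Pinsker's inequality, $\hat\phi$ is then within $O(1/k)$ of $\psi$ on every pair with $ck^4$ samples. Let $k$ be large, so that $\psi\in\Phi^k$.

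If the test is passed and $C$ is a class of $\psi$, then
\[
g_\psi(C)\le\rho_{\hat\phi}(C)+\varepsilon_k\le\rho_\psi(C)+\varepsilon_k+O(1/k).
\]
There are finitely many classes, so $C$ is optimal.

If line 5 ends without a release, then $M$ is a terminal component of $\psi$ in $\set U$, and the data are complete. If $\set U=\set G$, then $M$ contains an optimal class by (A3). Otherwise $M=M_0$, and some $\phi'\in\Phi_1$ has $D(\phi')\le k^{1/4}$. Then $\|\phi'-\psi\|_M=O(1/k)$, which forces $\phi'=\psi$ on $M$ because there are finitely many targets. By (F3), $M$ again contains an optimal class. In both cases, the empirically best class is optimal.

The recorded steps of epoch $k$ cost $O(k^4)$. By \eqref{eq:epochs}, the regret is $O(\log^{5/2}T)$.

\subsection{The cost of an epoch}

Let $\phi$ be as in (a) or (b). In (b) we may assume $K_\Phi(\phi)<\infty$, by Theorem~\ref{thm:lower}. So $\set G$ is admissible for $\phi$ in both cases.

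{\bf Typical epochs.} Call epoch $j$ \emph{typical} if three conditions hold. First, the conclusion of (F1) holds in lines 1 and 3. Second, $D(\phi)\le j^{1/4}$ throughout. Third, if exploration takes place in line 2, its counts $N_j$ satisfy
\begin{equation}\label{eq:counts}
\|N_j-2j(1+\varepsilon_j)\eta_j\|_\infty\le j^{4/5}.
\end{equation}
Under the first two conditions, if line 1 ends without a surprise, then $M$ is a terminal component of $\phi$ in $\set U$ and the data are complete. For the rest of the epoch,
\begin{equation}\label{eq:acc}
\|\hat\phi-\phi\|_M=O(j^{-1/4}).
\end{equation}

Suppose that this is the situation at the start of line 2. The action probabilities are at least $\varepsilon_j^2/|\set A|$. So the expected hitting times of the exploration chain under $\phi$ are at most $(\log j)^c$. The same bound then holds for the solutions of its Poisson equations for indicator functions. Integrating these equations against $\eta_j$ shows that its stationary law is within $(\log j)^cj^{-1/4}$ of $\eta_j/\|\eta_j\|_1$. The line lasts $O(j\log j)$ steps. By Azuma's inequality, the counts are within $j^{2/3}$ of their stationary values, except with probability $O(e^{-j^{1/4}})$. These two estimates give \eqref{eq:counts} for large $j$.

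Together with (F1) and (F2), this shows that epoch $j$ is atypical with probability $O(e^{-j^{1/5}})$. Let $\set E_k$ be the event that all epochs in $[k^{1/3},k]$ are typical. Then $k^4\Pr_\phi(\set E_k^c)\to0$. In the rest of this subsection, we work on $\set E_k$ with $k$ large.

{\bf The component and anchor are stable.} One of the first $d+2$ epochs in $[k^{1/3},k]$ has no release. It brings the learner to a terminal component $M$ of $\phi$ in $\set U$. If $\Phi_1=\emptyset$ at that time, there is no later release. Otherwise $M=M_0$, and the check shows, as in Appendix~\ref{sec:good}, that $\phi$ equals some $\phi'\in\Phi_1$ on $M$. Only pairs of $M$ have been recorded, so $D(\phi')=D(\phi)$, and no release occurs up to the end of epoch $k$.

Thus all epochs $j\in[\sqrt k,k]$ take place in one component $M=:M^{(k)}$. By admissibility or (F3), $\kappa(\phi;M)<\infty$. By \eqref{eq:acc}, the leading classes in these epochs are exactly the optimal classes in $M$. Also, a target is within $\varepsilon_j$ of $\hat\phi$ on $M$ exactly when it equals $\phi$ there. So the anchor is the same optimal class $C$ in all these epochs. It satisfies $\kappa(\phi;M,C)=\kappa(\phi;M)$, by (F3) if $\phi$ is a target, and trivially in case (b).

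{\bf Exploration is cheap.} Let $\phi',\phi''$ have the same support as $\phi$ on $M$, and lie within a small distance $\xi$ of it. Then, for all $\psi$ and $z\in M$,
\begin{equation}\label{eq:kl}
\kl_{\phi'|\psi}(z)\ge(1-c\xi)\,\kl_{\phi''|\psi}(z)-c\xi,
\end{equation}
with $c$ independent of $\psi$. To see this, write the divergence as a cross-entropy minus an entropy. The cross-entropy is linear in the first law with nonnegative coefficients, and $\phi'\ge(1-c\xi)\phi''$. The entropy is Lipschitz near $\phi(z)$.

Let $j\in[\sqrt k,k]$. By \eqref{eq:acc}, each $\psi\in\Delta_j$ satisfies
\[
\|\psi-\phi\|_{O(M)}\le2\varepsilon_j^2,\qquad g_\psi(C)\ge g_\phi(C)+\varepsilon_j/5.
\]
If $\phi$ is a target, then $\psi=\phi$ on $O(M)$, because $\psi\in\Phi^{j^2}$ and $2\varepsilon_j^2<\varepsilon_{j^2}$. Hence $\Delta_j\subseteq\Delta(\phi;M,C)$. If $\phi$ is regular, then $\Delta_j\subseteq\Delta^\theta$ for any fixed $\theta>0$ and large $j$.

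In either case, for any $\epsilon>0$, there is a fixed invariant measure $\eta$ of $\phi$ with cost at most $\kappa(\phi;M)+\epsilon$ that meets the constraints for $\Delta_j$ for all large $j$. After a small perturbation, it is positive on $M$ and meets them with a fixed positive margin. Consider the invariant measure of $\hat\phi$ with the same mass and the same action probabilities. Its ratio to $\eta$ tends to 1, so by \eqref{eq:kl} it is feasible in \eqref{eq:prog} for large $j$. The value of \eqref{eq:prog} is therefore at most $\kappa(\phi;M)+o(1)$.

Since $\eta_j$ is invariant for $\hat\phi$, this value differs from $\eta_j\cdot\delta_\phi$ by $O(j^{-1/4}\log j)$. From \eqref{eq:counts} and $\eta_j\ge\varepsilon_j\ge\varepsilon_k$, we get
\begin{equation}\label{eq:cost}
N_j\cdot\delta_\phi\le2j\big(\kappa(\phi;M)+o(1)\big),\qquad N_j\ge2j(1+\varepsilon_k/2)\,\eta_j.
\end{equation}
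All error terms here are deterministic.

{\bf The test of epoch $k$ is passed.} Let $\psi\in\Phi^k\cap\Phi(E_M)$ satisfy $g_\psi(C)>\rho_{\hat\phi}(C)+\varepsilon_k$. If $\|\psi-\phi\|_{O(M)}>\varepsilon_k^2/2$, then line 3 and Pinsker's inequality give $D(\psi)\ge ck^4\varepsilon_k^4>k^2+k$.

Otherwise $\psi\in\Delta_j$ for every $j\in[\sqrt k,k]$. This follows from \eqref{eq:acc}, from $\Phi^k\subseteq\Phi^{j^2}$, and from $\varepsilon_k\le\varepsilon_j\le2\varepsilon_k$. Apply \eqref{eq:kl} to the estimates of epochs $k$ and $j$, with $\xi=O(k^{-1/8})$. Using \eqref{eq:cost},
\[
D(\psi)\ge\big(1+\varepsilon_k/2\big)\big(1-O(k^{-1/8}\log k)\big)\sum_{\sqrt k\le j\le k}2j\ >\ k^2+k.
\]

So line 5 is skipped. Line 1 costs $o(k)$, and the recorded steps of line 3 are free. Add the $O(1)$ expected cost of the approaches and of line 6, and the contribution of $\set E_k^c$. The expected cost of epoch $k$ is at most
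\begin{equation}\label{eq:final}
2k\,\EXP_\phi\big[\kappa(\phi;M^{(k)})\mathbf 1_{\set E_k}\big]+o(k).
\end{equation}

\subsection{Conclusion}

In case (b), $M^{(k)}=\set Z$. Summing \eqref{eq:final} over the epochs \eqref{eq:epochs} gives $(K_\Phi(\phi)+o(1))\log T$. Theorem~\ref{thm:lower} gives the reverse inequality.

In case (a), let $\bar\kappa\ge1$ bound all finite values of $\kappa(\phi;M)$ over the targets. Choose $n_1$ large, and then $n_2$ large. For a run of $\sigma$ under any target, with probability at least $1-\gamma/(2\bar\kappa)$, the set $M_0$ equals $M_\infty$ and contains the node reached after $n_2$ steps.

Fix a target $\phi$ with $\EXP^\sigma_\phi[\kappa(\phi;M_\infty)]<\infty$. Let $Y=\kappa(\phi;M_0)$ if $\phi\in\Phi_1$ after the initial phase, and $Y=\bar\kappa$ otherwise. Then
\[
\EXP_\phi Y\le\EXP_\phi^\sigma[\kappa(\phi;M_\infty)]+\gamma/2.
\]
While $\phi\in\Phi_1$, no surprise can occur, and a release requires $D(\phi)>k^{1/4}$. By (F2), this has probability at most $\sum_{k\ge k_0}k^ce^{-k^{1/4}}$, which is below $\gamma/(2\bar\kappa)$ for large $k_0$. Without a release, $M^{(k)}=M_0$. So the expectation in \eqref{eq:final} is at most $\EXP_\phi Y+\gamma/2$. Summing over the epochs \eqref{eq:epochs} proves (a). \ep

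\section{Proof of Theorem~\ref{thm:hupper}}

{\bf Finite structures.} Fix $\gamma\in(0,1)$ and a plan with expected payment at most $K^{\hor}_\Phi(\phi)+\gamma$. Choose $n$ such that, with probability at least $1-\gamma$, the plan uses at most $n$ operations and only measures of mass at most $n$. The policy $\pi_T$ executes the plan as follows, replacing $W$ by $W_e$ after every transition $e$.

A Step is played as it stands, and on Stop the policy follows the resolving class. To explore with $\eta$ on $M$ from $x$, put
\[
\eta'=(1+\gamma)\eta+(\gamma/n)\eta_M,
\]
where $\eta_M$ is a fixed invariant probability that is positive on $M$. Play for $\lceil\|\eta'\|_1\log T\rceil$ steps with action probabilities proportional to $\eta'$. Then return to $x$ by uniform play in $M$. A removal of $\psi$ requested by the plan is granted only if the likelihood ratio of $\phi$ to $\psi$, over all exploration samples so far, is at least $T$.

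The policy \emph{aborts} if a removal is refused, if a transition outside $\supp\phi$ occurs, or if the plan is about to exceed one of its two limits. It then switches to a policy with logarithmic regret on the current $W$. Such a policy exists by Lemma~\ref{lem:safe}, because the current state is $W$-viable. If $W$ becomes empty, it plays arbitrarily.

Under any $\psi\in\Phi$, the plan removes $\psi$ with probability at most $1/T$, by Ville's inequality. While $\psi\in W$, all plays have $\beta_\psi=0$, and each return takes $O(1)$ expected steps. The class followed after Stop is optimal for $\psi$. So $R_T^\pi(\psi)=O(\log T)$.

Under $\phi$, the law of large numbers applies to each exploration. It adds $(\eta'\cdot\kl_{\phi|\psi}+o(1))\log T$ to the log-likelihood ratio, in probability. As $\eta'\ge(1+\gamma)\eta$, a refusal has probability $o(1)$. The expected cost of this exploration is $\eta'\cdot\delta_\phi\log T+O(1)$, and the policy aborts with probability at most $\gamma+o(1)$. Therefore
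\[
\limsup_{T\to\infty}\frac{R_T^\pi(\phi)}{\log T}\le(1+\gamma)\big(K_\Phi^{\hor}(\phi)+\gamma\big)+c\gamma,
\]
where $c$ depends only on $\Phi$.

{\bf Removing the slack, and countable structures.} Let $\Psi_j$ be finite sets containing $\phi$ that increase to $\Phi$, with $\Psi_j=\Phi$ if $\Phi$ is finite. By the first part, there are algorithms $\pi^j$ and increasing horizons $T_j$ with the following property. For $T\ge T_j$, the regret of $\pi^j$ is at most $(K^{\hor}_\Phi(\phi)+1/j)\log T$ at $\phi$, and at most $\log^2T$ on $\Psi_j$. Use $\pi^j_T$ when $T_j\le T<T_{j+1}$. The resulting algorithm is uniformly good, and its coefficient at $\phi$ is at most $K_\Phi^{\hor}(\phi)$. Theorem~\ref{thm:hlower} gives equality. \ep

\end{document}
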